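# On the local behavior of the empirical distribution function of Gaussian vector components, with an application to multiple testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the empirical distribution function (e.d.f.) of the components of an $m$-dimensional Gaussian vector at the scale $1/m$ of its jumps. The correlation matrix may be singular, non-stationary and far from the identity. We prove that the jumps near a given level form a Poisson process, directed by the realized histogram, unless one of two obstructions occurs. Either too many pairs of components nearly coincide up to sign, or a bounded number of factors determine a positive fraction of the components up to an error $O(1/m)$. The precision $1/m$ is optimal. In particular, the Poisson law holds whenever the correlations stay away from $\pm1$. For centered vectors, we obtain the limiting law of the spacings and show that a Poissonian variance in a single window forces Poisson convergence. We also determine, up to a logarithmic factor, on how wide a window weak correlation guarantees a Poisson law in total variation. An application to the local false discovery rate is given.

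**Keywords:** empirical distribution function, Gaussian triangular arrays, Cox process, spacings, factor model, local false discovery rate.

## 1. Introduction

### 1.1 Motivation and background

Let $Y\sim\mathcal N(0,\Gamma)$, where $\Gamma=\Gamma^{(m)}$ is an $m\times m$ correlation matrix. Write $\phi$ for the standard Gaussian density and $\Phi$ for its upper tail function, and set
$$\widehat F_m(t)=m^{-1}\sum_{i=1}^m\mathbf 1\{\Phi(Y_i)\le t\}.$$
Delattre and Roquain (2016) observe that $\widehat F_m$ is consistent if and only if
$$m^{-2}\sum_{i,j}\Gamma_{ij}^2\to0.\tag{LLN-dep}$$
They prove a functional limit theorem at the rate $r_m=(m^{-1}+|\gamma_m|)^{-1/2}$, where $\gamma_m=m^{-2}\sum_{i\ne j}\Gamma_{ij}$. Their main assumption is
$$r_m^2\,m^{-2}\sum_{i\ne j}\Gamma_{ij}^2\to0.\tag{vanish-secondorder}$$
When $m\gamma_m\to\infty$, their limit is a random multiple of a smooth curve, and no trace of the Brownian bridge is left.

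This suggests a question. Has dependence destroyed the fine structure of an independent sample, or has it only hidden that structure behind a larger, smooth fluctuation? More precisely, for which $\Gamma$ do the jumps of $\widehat F_m$, seen at their own scale, still look like those of an independent sample?

The answer is clear if the components are independent given a few factors. In general there is no such independent noise: $\Gamma$ can have rank of order $\log m$ while all its off-diagonal entries lie in $[-1/2,1/2]$.

### 1.2 Presentation of the main result

We allow arbitrary deterministic means $\mu_i=\mu_i^{(m)}$ and write
$$X_i=\mu_i+Y_i,\qquad Y_i=\langle u_i,G\rangle,$$
where $G$ is a standard Gaussian vector and the $u_i$ are unit vectors. We look near the level $0$, since any other level can be absorbed in the means.

Call a sequence $h_m$ *intermediate* if $h_m\to0$ and $mh_m\to\infty$, and fix such a sequence. Define
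$$\xi_m=\sum_{i=1}^m\delta_{mX_i},\qquad \Lambda_m=\frac{\#\{i:|X_i|\le h_m\}}{2mh_m}.$$
Thus $\Lambda_m$ is the height of the histogram. If $\mu_i\equiv-x$ with $x=\Phi^{-1}(t)$, then $\xi_m$ records the jumps of $\widehat F_m$ near $t$.

With $\|\cdot\|_2$ denoting the $L^2(\mathbb P)$ norm, put
$$e_{ij}=m\wedge\frac1{\|X_i-X_j\|_2\,\|X_i+X_j\|_2}\ \le\ \frac1{2(1-\Gamma_{ij}^2)^{1/2}}.\tag{1}$$
Our first assumption limits the number of nearly duplicated components:
$$\lim_{r\uparrow1}\ \limsup_{m}\ m^{-2}\sum_{i\ne j:\ |\Gamma_{ij}|>r}e_{ij}=0.\tag{no-twins}$$
The second is that, for every fixed integer $D$,
$$\sup_{\dim E\le D}\ m^{-1}\,\#\{i:\operatorname{dist}(u_i,E)\le D/m\}\to0,\tag{no-exact-factors}$$
where $E$ runs over linear subspaces. Here $\operatorname{dist}(u_i,E)$ is the standard deviation of $X_i$ given the projection of $G$ on $E$. So a few factors may explain almost all of the variance. They are only forbidden to locate a positive fraction of the components to within a few spacings.

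Under these two assumptions, we prove that **$\xi_m$ is asymptotically a homogeneous Poisson process with the random intensity $\Lambda_m$** (Theorem 3.1). No weak dependence is needed, and both assumptions hold as soon as $\max_{i\ne j}|\Gamma_{ij}|\le r<1$. Neither can be dropped, and the scale $1/m$ in the second cannot be lowered (Proposition 3.5).

For centered vectors we prove three further results.

- The spacings follow the mixture of exponential laws prescribed by the histogram (Corollary 3.2).
- With no assumption on $\Gamma$, the variance of a local count is asymptotically at least its mean. If equality holds for one window, then $\xi_m$ converges to a Poisson process (Theorem 3.3).
- Under weak dependence, the Poisson approximation holds in total variation on growing windows, with an optimal exponent (Theorem 3.4).

### 1.3 Relation to existing literature

Work on the e.d.f. under general Gaussian correlation concerns its macroscopic behavior. Besides Delattre and Roquain (2016), see Azriel and Schwartzman (2015), Hou (2019) and, for multiple testing in factor models, Kluger and Owen (2024).

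The closest local results come from spin glasses, where Poisson statistics were conjectured by Bauke and Mertens (2004). They were proved for number partitioning by Borgs et al. (2009) and for a large class of Hamiltonians by Bovier and Kurkova (2006a). Mixed Poisson limits occur in a hierarchical model in Bovier and Kurkova (2006b). Randomly thinned versions are treated by Ben Arous et al. (2008) and Concetti and Franchini (2026).

The abstract criterion of Bovier and Kurkova (2006a, Theorem 2.2) rests on all factorial moments. For every $\ell$, it requires most $\ell$-tuples to be almost uncorrelated, and it requires a count of the degenerate $\ell$-tuples. For Gaussian vectors at a fixed level, Theorem 3.3 shows that the second moment alone suffices, and Theorem 3.1 removes the decorrelation requirement. On the other hand, those papers also treat non-Gaussian models and levels tending to infinity, which we do not.

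Several of our ideas have earlier sources.

- Invariance under suitable displacements is a classical route to mixed Poisson laws; see Liggett (1978) and, for random hyperplanes, Kallenberg (2017, Chapter 11).
- The Gaussian splitting used for Theorem 3.4 was used in this way by Biskup and Louidor (2016).
- Lemma 5.1 is a constrained and regularized version of the variational construction of radial isotropic position (Barthe, 1998; Forster, 2002).
- The example in Proposition 3.5 is of the lattice type found in Kallenberg (1977) and Marklof (2000).

The new step is to order the components so that each can be moved while most of its predecessors hardly move.

### 1.4 Organization of the paper

Section 2 collects second moment estimates. Section 3 contains the results and examples, and Section 4 the application to multiple testing. Theorem 3.1 is proved in Section 5. The remaining proofs are in the appendices.

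## 2. Preliminaries: second moments under (no-twins)

The letters $c,C$ denote positive constants that do not depend on $m$ or on the indices.

**Lemma 2.1.** *For $w\ge1/m$ and all $i,j$, we have $\mathbb P(|X_i|\le w)\le w$ and*
$$\mathbb P(|X_i|\le w,\ |X_j|\le w)\le Cw^2e_{ij}.$$

*Proof.* The first bound is clear, and it bounds the joint probability by $mw^2$.

Next, every $V\sim\mathcal N(a,s^2)$ satisfies $\mathbb P(|V|\le2w)\le Cw/\|V\|_2$. This is trivial if $\|V\|_2\le8w$. If $s\ge|a|$, it follows by bounding the density by $1/s$. In the remaining case $|a|\ge\|V\|_2/\sqrt2>4w$, and the density on $[-2w,2w]$ is at most $\sup_{s>0}s^{-1}\phi(a/2s)\le C/|a|$.

Apply this to $X_i-X_j$ and $X_i+X_j$, which are independent because $X_i$ and $X_j$ have the same variance. ∎

Assume (no-twins). Separating the pairs with $|\Gamma_{ij}|\le r$ and using (1), we get $m^{-2}\sum_{i\ne j}e_{ij}=O(1)$. Hence $\mathbb E\Lambda_m^2=O(1)$. In the same way, for any weights $\beta_{ij}\in[0,1]$,
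$$m^{-2}\sum_{i\ne j}\beta_{ij}\to0\quad\Longrightarrow\quad m^{-2}\sum_{i\ne j}\beta_{ij}e_{ij}\to0.\tag{2}$$

A *kernel of width $w$* is a probability density that vanishes outside $[-w,w]$ and is bounded by $1/w$. The next lemma shows that all intermediate scales give the same histogram.

**Lemma 2.2.** *Assume (no-twins). Let $k,\tilde k$ be kernels, depending on $m$, with intermediate widths $w,\tilde w$. Let $c_i\ge0$ be deterministic and uniformly bounded. Then, for any deterministic ordering of the components,*
$$\mathbb E\max_{l\le m}\Big|m^{-1}\sum_{i\le l}c_i\,(k-\tilde k)(X_i)\Big|\to0.$$

*Proof.* Put $f=k-\tilde k$. We use three bounds.

- We have $\mathbb Ef(X_i)^2\le1/w+1/\tilde w=o(m)$.
- Dropping the nonpositive cross terms and using Lemma 2.1 gives $\mathbb Ef(X_i)f(X_j)\le Ce_{ij}$.
- If $|\Gamma_{ij}|\le r<1$, the density of $(X_i,X_j)$ has a Lipschitz constant depending only on $r$. Since $\int f=0$, this gives $|\mathbb Ef(X_i)f(X_j)|\le C_r(w+\tilde w)$.

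Letting $m\to\infty$ and then $r\uparrow1$, we obtain
$$\varepsilon_m:=\max_{I\subset\{1,\dots,m\}}\Big\|m^{-1}\sum_{i\in I}c_if(X_i)\Big\|_2\to0.$$
Choose integers $T\to\infty$ with $T\le m$ and $T\varepsilon_m\to0$. Cut the indices into $T$ consecutive blocks $B$ of size at most $2m/T$. The maximum in the statement is at most
$$\sum_B\Big|m^{-1}\sum_{i\in B}c_if(X_i)\Big|+C\max_Bm^{-1}\sum_{i\in B}k(X_i)+C\max_Bm^{-1}\sum_{i\in B}\tilde k(X_i).$$
The first term has mean at most $T\varepsilon_m$. For the second, bound the squared maximum by the sum of squares. Its mean square is then at most
$$\frac C{mw}+Cm^{-2}\sum_B\ \sum_{i\ne j\in B}e_{ij},$$
which tends to $0$ by (2). The third term is treated like the second. ∎

## 3. Main result

### 3.1 Statement

We keep track of finitely many groups of components. Fix $q$ and, for each $m$, a deterministic partition $I_1,\dots,I_q$ of the indices. Put
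$$\xi_m^a=\sum_{i\in I_a}\delta_{mX_i},\qquad\Lambda_m^a=\frac{\#\{i\in I_a:|X_i|\le h_m\}}{2mh_m}.$$
We write $\leadsto$ for convergence in law, with the vague topology on point measures.

**Theorem 3.1.** *Assume (no-twins) and (no-exact-factors). The vectors $(\Lambda_m^a)_{a\le q}$ are bounded in $L^2$. Along any subsequence on which they converge in law to some $(\Lambda^a)_{a\le q}$,*
$$(\Lambda_m^a,\xi_m^a)_{a\le q}\leadsto(\Lambda^a,\xi^a)_{a\le q},$$
*where, given $(\Lambda^a)_{a\le q}$, the $\xi^a$ are independent homogeneous Poisson processes on $\mathbb R$ with intensities $\Lambda^a$.*

### 3.2 Centered vectors

The results of this subsection are proved in Appendix A. By "level $x$" we mean that $X_i=Y_i-x$. In that case $e_{ij}=e_m(\Gamma_{ij})$, where
$$e_m(\rho)=m\wedge\big[(2-2\rho)(2+2\rho+4x^2)\big]^{-1/2}\ge c_x>0.$$

Let $S_0,\dots,S_m$ be $m$ times the lengths of the intervals into which the points $\Phi(Y_i)$ cut $[0,1]$. Let $\hat f_m(t)=(\widehat F_m(t+h_m)-\widehat F_m(t-h_m))/(2h_m)$.

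**Corollary 3.2.** *Assume (no-exact-factors), and (no-twins) at every level $x\ne0$. Then, for every $s>0$,*
$$m^{-1}\#\{i:S_i>s\}-\int_0^1\hat f_m(t)\,e^{-s\hat f_m(t)}\,dt\to0\quad\text{in probability.}$$
*If (LLN-dep) also holds, then $m^{-1}\#\{i:S_i>s\}\to e^{-s}$ in probability.*

For the next two results, fix a level $x$ and set
$$\Delta_m=m^{-2}\sum_{i\ne j}\Gamma_{ij}^2\,e_{ij}.$$

**Theorem 3.3.** *For any sequence of correlation matrices, the following are equivalent.*

*(a) For some $s>0$, $\limsup_m\operatorname{Var}\xi_m[-s,s]\le2s\phi(x)$.*

*(b) $\Delta_m\to0$; equivalently, (LLN-dep) and (no-twins) hold.*

*(c) $\xi_m$ converges in law to a Poisson process of intensity $\phi(x)$, $\Lambda_m\to\phi(x)$ in $L^2$, and $\operatorname{Var}\xi_m[-s,s]\to2s\phi(x)$ for every $s>0$.*

Applied to subsequences, this gives $\liminf_m\operatorname{Var}\xi_m[-s,s]\ge2s\phi(x)$ for every sequence $\Gamma^{(m)}$. So negative correlations, which can reduce the variance of $\widehat F_m(t)$, cannot reduce the limiting variance of a local count.

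**Theorem 3.4.** *Let $n=n_m\ge2$ satisfy $(\Delta_m+m^{-2})\,n^2\log n\to0$. Then the total variation distance between the restriction of $\xi_m$ to $[-n,n]$ and the Poisson process on $[-n,n]$ with intensity $\phi(x+y/m)\,dy$ tends to $0$.*

Suppose for instance that (vanish-secondorder) holds and that the correlations stay away from $\pm1$. Then $\Delta_m=o(r_m^{-2})$, and we may take $n=r_m/\sqrt{\log r_m}$. No test based on the points in this window can tell the vector from an independent sample.

### 3.3 Examples

**Separated correlations.** Suppose that $|\Gamma_{ij}|\le r<1$ for $i\ne j$, with arbitrary means. Then (no-twins) is trivial. For large $m$, the $u_i$ within $D/m$ of $E$ project to a $\sqrt{1-r}$-separated subset of the unit ball of $E$. Their number is therefore bounded in terms of $r$ and $D$, and Theorem 3.1 applies.

This covers all pairwise differences $(G_a-G_b)/\sqrt2$, $a<b$. It also covers the sums $d^{-1/2}\sum_{a\le d}\sigma_aG_a$, where $\sigma$ runs over any subset of $\{-1,1\}^d$ of diverging size with Hamming distances in $[\varepsilon d,(1-\varepsilon)d]$.

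**Weak dependence.** Let $P_E$ be the orthogonal projection on $E$ and $\|\cdot\|_F$ the Frobenius norm. Since $\sum_i|P_Eu_i|^2\le\sqrt D\,\|\Gamma\|_F$, condition (LLN-dep) implies (no-exact-factors).

**A trace of white noise.** Condition (no-exact-factors) also holds if $m^2\lambda_{\min}(\Gamma)\to\infty$. Indeed, given $D$ factors, the conditional covariance matrix of any $l$ components has trace at least $(l-D)\lambda_{\min}$. If this trace is at most $lD^2/m^2$, then $l\le2D$ for large $m$.

**A smooth field.** Sample a field with covariance $e^{-|z-z'|^2}$ on the grid $N^{-1}\{1,\dots,N\}^2$, so that $m=N^2$. All correlations exceed $e^{-2}$, and neighbors are almost perfectly correlated. Still $e_{ij}\le C/|z_i-z_j|$, which gives (no-twins).

Any $\varepsilon m$ grid points contain $D+1$ points at mutual distances at least $c(\varepsilon,D)$. Their Gram determinant is bounded below, by compactness and strict positive definiteness. This gives (no-exact-factors).

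**Small blocks.** Take $x=0$ and $b\ge1$ independent blocks $(Z,Z',(Z+Z')/\sqrt2)$, completed by independent components. Then $\Delta_m\asymp b/m^2$. If $n\le m$ and $n^2\Delta_m\to\infty$, some block falls entirely in the window with probability tending to $1$. Three points then satisfy $y_1+y_2=\sqrt2\,y_3$, which has probability zero under the Poisson law. So the condition of Theorem 3.4 is optimal up to the factor $\log n$.

**Three nearly exact factors.** Duplicating each member of an independent sample shows that (no-twins) cannot be dropped. The second obstruction is less visible, because pairs do not detect it. The following result, proved in Appendix B, should be compared with the white noise example.

**Proposition 3.5.** *There is a sequence of centered Gaussian vectors with unit variances that satisfies (no-twins) and $\liminf_mm^2\lambda_{\min}(\Gamma)>0$, and for which the conclusion of Theorem 3.1 fails.*

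## 4. Application to multiple testing

### 4.1 Two-group model and result

Split the indices into true nulls $I_0$ and alternatives $I_1$, with $|I_0|/m\to\pi_0\in(0,1)$. We observe $T_i=\beta\mathbf 1\{i\in I_1\}+Y_i$, where $\beta>0$ is fixed. Hypothesis $i$ is rejected when its $p$-value $\Phi(T_i)$ is at most a fixed $t\in(0,1)$. With $x=\Phi^{-1}(t)$, the local false discovery rate of Efron et al. (2001) is
$$\operatorname{lfdr}(t)=\frac{\pi_0\phi(x)}{\pi_0\phi(x)+(1-\pi_0)\phi(x-\beta)}.$$

**Corollary 4.1.** *Assume (LLN-dep), and (no-twins) for $X_i=T_i-x$. Fix $l\ge1$ and consider the $l$ rejected hypotheses with the largest $p$-values. The indicators that they are true nulls converge in law to independent Bernoulli variables with parameter $\operatorname{lfdr}(t)$.*

*Proof.* Theorem 3.3, applied to each group, gives $\Lambda_m^0\to\pi_0\phi(x)$ and $\Lambda_m^1\to(1-\pi_0)\phi(x-\beta)$. By Theorem 3.1, $(\xi_m^0,\xi_m^1)$ converges to a pair of independent Poisson processes with these intensities. The labels of the first $l$ points to the right of $0$ form an almost surely continuous functional of this pair, and they have the stated law. ∎

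### 4.2 Discussion

Delattre and Roquain (2016) show that the false discovery proportion spreads out as $\gamma_m$ grows. By contrast, the errors among the last rejections behave as under independence, however slowly $\gamma_m$ tends to $0$.

If (LLN-dep) fails but Theorem 3.1 applies, these errors remain conditionally independent. Their probability is then the realized ratio $\Lambda^0/(\Lambda^0+\Lambda^1)$, on the event that it is defined. Our results concern fixed thresholds and do not cover the data-driven Benjamini–Hochberg threshold.

## 5. Proof of Theorem 3.1

### 5.1 A geometric lemma

Shifting $G$ by a vector $g$ moves $X_j$ by $\langle u_j,g\rangle$. We look for a shift that moves one component and hardly moves its predecessors.

**Lemma 5.1.** *Let $u_1,\dots,u_m$ be unit vectors of a Euclidean space, $D\ge1$ and $\tau>0$. There are a subspace $E$ with $\dim E\le D$ and an ordering of the vectors with the following property. For each $i$ with $\operatorname{dist}(u_i,E)\ge\tau$, there is a vector $g_i$ such that*
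$$\langle u_i,g_i\rangle=1,\qquad|g_i|\le\frac1\tau,\qquad\max_{j<i}|\langle u_j,g_i\rangle|\le1,\qquad\sum_{j<i}\langle u_j,g_i\rangle^2\le\frac{2m}D.$$

*Proof.* Over symmetric matrices $0\prec A\preceq I$, minimize
$$\frac1m\sum_i\log(u_i^TAu_i+\tau^2)-\frac1D\log\det A.$$
This function tends to $+\infty$ as $\det A\to0$, so it has a minimizer $A$. Put
$$s_i^2=u_i^TAu_i,\qquad B=\frac1m\sum_i\frac{u_iu_i^T}{s_i^2+\tau^2}.$$
The gradient at $A$ is $Q=B-D^{-1}A^{-1}$.

For every $v$, the matrix $A-\varepsilon vv^T$ is feasible for small $\varepsilon>0$. Hence $Q\preceq0$. The matrix $A+\varepsilon(I-A)$ is also feasible, so $\operatorname{tr}(Q(I-A))\ge0$. Since $-Q$ and $I-A$ are positive semidefinite, it follows that $Q(I-A)=0$.

Let $E$ be the range of $I-A$. It is invariant under $A$, and $Q$ vanishes on it. Thus the positive semidefinite matrix $A^{1/2}BA^{1/2}$ equals $D^{-1}I$ on $E$. Its trace is $m^{-1}\sum_is_i^2/(s_i^2+\tau^2)\le1$, so $\dim E\le D$. Moreover $A=I$ on $E^\perp$, so $s_i\ge\operatorname{dist}(u_i,E)$.

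Order the vectors so that $s_1\le\dots\le s_m$, and put $g_i=Au_i/s_i^2$. Then $\langle u_i,g_i\rangle=1$. Since $A^2\preceq A$, we have $|g_i|\le1/s_i$. The Cauchy–Schwarz inequality gives $|\langle u_j,g_i\rangle|\le s_j/s_i$.

Finally, suppose that $s_i\ge\tau$. Then $s_j^2+\tau^2\le2s_i^2$ for all $j<i$. Using $Q\preceq0$, we get
$$\sum_{j<i}\langle u_j,g_i\rangle^2\le2ms_i^2\,g_i^TBg_i\le\frac{2ms_i^2}D\,g_i^TA^{-1}g_i=\frac{2m}D.\qquad∎$$

By (no-exact-factors) and a diagonal argument, there are integers $D=D_m\to\infty$, with $D\le m$, for which the supremum in that condition still tends to $0$. Apply Lemma 5.1 with $\tau=D/m$ and adopt its ordering. Call $i$ *free* if $\operatorname{dist}(u_i,E)\ge\tau$. All but $o(m)$ indices are free.

For free $i$ we have $m^{-1}\sum_{j<i}|\langle u_j,g_i\rangle|\le\sqrt{2/D}$. So (2) gives
$$\eta_m:=m^{-2}\sum_{i\text{ free}}\ \sum_{j<i}e_{ij}\,|\langle u_j,g_i\rangle|\to0.$$
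Choose $K=K_m\to\infty$ so slowly that
$$K^3/D\to0,\qquad K^2\eta_m\to0.\tag{3}$$
In particular, both $K/m$ and $1/K$ are intermediate.

### 5.2 Replacing the components one at a time

For each group, fix a number $z\ge0$ and a compactly supported $C^1$ function $\varphi:\mathbb R\to[0,1]$. Write $z_i,\varphi_i$ for those of the group containing $i$, and put $c_i=\int\varphi_i$. Let $k(y)=\frac{15}{16}(1-y^2)_+^2$ and $k_w(y)=k(y/w)/w$. Define
$$p_i=\varphi_i(mX_i),\qquad b_i=\frac{c_i}m\,k_{K/m}(X_i),\qquad a_i=\frac{c_i}m\,k_{1/K}(X_i),$$
$$V=\exp\Big(-m^{-1}\sum_iz_i\,k_{1/K}(X_i)\Big).$$
For large $m$, we have $0\le a_i\le CK/m\le1$, and every $\varphi_i$ vanishes outside $[-K,K]$. We claim that
$$\mathbb E\Big[V\prod_i(1-p_i)\Big]-\mathbb E\Big[V\prod_i(1-a_i)\Big]\to0.\tag{4}$$

Let us check that (4) implies the theorem. The product $\prod_i(1-a_i)$ differs from $\exp(-\sum_ia_i)$ by at most $\sum_ia_i^2\le CK^2/m\to0$. By Lemma 2.2, $m^{-1}\sum_{i\in I_a}k_{1/K}(X_i)-\Lambda_m^a\to0$ in $L^1$ for each group. Take $\varphi=1-e^{-f}$, where $f\ge0$ is $C^1$ and compactly supported. Then (4) says that the joint Laplace functionals of $(\Lambda_m^a,\xi_m^a)_a$ converge to those of the announced limit. These functionals determine the law, and tightness follows from the bounded first moments.

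To prove (4), put
$$W_i=V\prod_{j<i}(1-p_j)\prod_{j>i}(1-a_j)\in[0,1].$$
By telescoping, the difference in (4) equals
$$\mathbb E\sum_i(a_i-b_i)W_i+\sum_i\mathbb E\big[(b_i-p_i)W_i\big].\tag{5}$$
As a function of $i$, $W_i$ is a product of two monotone sequences with values in $[0,1]$. Its total variation is therefore at most $2$, and summation by parts gives
$$\Big|\sum_i(a_i-b_i)W_i\Big|\le3\max_l\Big|\sum_{i\le l}(a_i-b_i)\Big|.$$
So the first term of (5) tends to $0$ by Lemma 2.2.

Since $\mathbb E(b_i+p_i)\le C/m$, the indices that are not free contribute $o(1)$ to the second term of (5).

### 5.3 Integration by parts

Let $i$ be free, and define
$$\psi_i(y)=\int_{-\infty}^y(c_ik_K-\varphi_i).$$
Then $|\psi_i|\le c_i$, the function $\psi_i$ vanishes outside $[-K,K]$, and $b_i-p_i=\psi_i'(mX_i)$.

Let $\partial_i$ denote differentiation with respect to $G$ in the direction $g_i$. Since $\langle u_i,g_i\rangle=1$, we have $\partial_i[\psi_i(mX_i)]=m\psi_i'(mX_i)$. Gaussian integration by parts yields
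$$\mathbb E\big[(b_i-p_i)W_i\big]=\frac1m\,\mathbb E\Big[\psi_i(mX_i)\big(\langle g_i,G\rangle W_i-\partial_iW_i\big)\Big].\tag{6}$$

Given $Y_i=y$, the variable $\langle g_i,G\rangle$ has mean $y$ and variance at most $|g_i|^2\le(m/D)^2$. As $|y|\phi(y)$ is bounded,
$$\mathbb E\big[\mathbf 1\{|X_i|\le K/m\}\,|\langle g_i,G\rangle|\big]\le C\,\frac Km\cdot\frac mD=\frac{CK}D.$$
Next, $|k_{1/K}'|\le CK^2$ and $|\langle u_j,g_i\rangle|\le m/D$ for all $j$. Therefore
$$|\partial_iW_i|\le Cm\sum_{j<i}|\langle u_j,g_i\rangle|\,\mathbf 1\{|X_j|\le K/m\}+CK^2\,\frac mD.$$
The last term accounts for $V$ and for the factors with $j>i$. The shift may move these later components a lot, but they enter only through a wide kernel.

Inserting these bounds in (6) and using Lemma 2.1, we obtain
$$\big|\mathbb E[(b_i-p_i)W_i]\big|\le\frac{CK^3}{mD}+\frac{CK^2}{m^2}\sum_{j<i}e_{ij}|\langle u_j,g_i\rangle|.$$
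The sum over free $i$ is at most $CK^3/D+CK^2\eta_m$, which tends to $0$ by (3). This proves (4) and the theorem. ∎

## Appendix A. Proofs for centered vectors

A standard Gaussian pair with correlation $\rho\in(-1,1)$ has density $\phi(y)^2\kappa_y(\rho)$ at $(y,y)$, where
$$\kappa_y(\rho)=\frac{e^{y^2\rho/(1+\rho)}}{\sqrt{1-\rho^2}}=\sum_{\ell\ge0}\frac{H_\ell(y)^2}{\ell!}\rho^\ell.\tag{7}$$
The second equality is Mehler's formula, and the $H_\ell$ are the Hermite polynomials.

**Proof of Theorem 3.3.** The two forms of (b) are equivalent by (2) and the bound $e_m\ge c_x$. Clearly (c) implies (a).

Let $\nu_m=m^{-2}\sum_{i\ne j}\delta_{\Gamma_{ij}}$. For a pair with correlation $\rho$, put
$$q_w(\rho)=\frac{\mathbb P(|X_i|\le w,\ |X_j|\le w)}{(2w\phi(x))^2}.$$
As $w\to0$, $q_w\to\kappa_x$ locally uniformly on $(-1,1)$. The number of $X_i$ in $[-w,w]$ has mean $(1+o(1))\,2mw\phi(x)$. Its second factorial moment is $(2mw\phi(x))^2\int q_w\,d\nu_m$.

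*(b) implies (c).* Take $w=s/m$ or $w=h_m$. Lemma 2.1 gives $q_w\le Ce_m$. Under (b), $\nu_m\to\delta_0$ and $\int_{|\rho|>1/2}e_m\,d\nu_m\to0$. Hence $\int q_w\,d\nu_m\to1$. This gives the limit of the variance and the convergence of $\Lambda_m$. Since (LLN-dep) implies (no-exact-factors), Theorem 3.1 gives the Poisson limit.

*(a) implies (b).* With $w=s/m$, assumption (a) says that $\limsup\int q_w\,d\nu_m\le1$. It suffices to prove (b) along any subsequence on which $\nu_m$ converges to some probability measure $\nu$. Entrywise powers of $\Gamma$ are positive semidefinite, so all moments of $\nu$ are nonnegative.

The probability defining $q_w$ is at least $\mathbb P(|X_i+X_j|\le w)\,\mathbb P(|X_i-X_j|\le w)$. Thus
$$q_w(\rho)\ge c\,\big(m\wedge(1-\rho)^{-1/2}\big)\ge c\,e_m(\rho),\qquad0\le\rho\le1.\tag{8}$$
It follows that $\int(1-\rho)^{-1/2}d\nu<\infty$.

For $0<\theta<1$, the function $(1-\theta\rho)^{-1/2}-(1+\theta\rho)^{-1/2}$ has nonnegative Taylor coefficients, and hence a nonnegative $\nu$-integral. By Fatou's lemma, $\int(1+\rho)^{-1/2}d\nu<\infty$ as well. So $\nu$ has no atom at $\pm1$, and $e^{x^2/2}(1-\rho^2)^{-1/2}$ is an integrable bound for $\kappa_x(\theta\rho)$. By local uniform convergence, dominated convergence and (7),
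$$1\ge\int\kappa_x\,d\nu=\lim_{\theta\uparrow1}\sum_{\ell\ge0}\theta^\ell\,\frac{H_\ell(x)^2}{\ell!}\int\rho^\ell\,d\nu.$$
The term $\ell=0$ equals $1$ and all terms are nonnegative, so the others vanish. Since $H_2$ and $H_4$ have no common zero, $\nu=\delta_0$.

Consequently $\int_{|\rho|\le1/2}q_w\,d\nu_m\to1$, and so $\int_{|\rho|>1/2}q_w\,d\nu_m\to0$. By (8), $\int_{\rho>1/2}e_m\,d\nu_m\to0$. The same holds on $\{\rho<-1/2\}$: if $x=0$ then $q_w$ and $e_m$ are even, and if $x\ne0$ then $e_m$ is bounded there. Hence $\Delta_m\to0$. ∎

**Proof of Corollary 3.2.** Fix $s>0$ and put
$$R_m(t)=\mathbf 1\{\widehat F_m(t+s/m)=\widehat F_m(t)\}-e^{-s\hat f_m(t)}.$$
Take $t,t'\in(0,1)$ whose levels $x=\Phi^{-1}(t)$ and $x'=\Phi^{-1}(t')$ are nonzero and satisfy $x\ne\pm x'$. Consider the vector of dimension $2m$ formed by the two groups $(Y_i-x)_i$ and $(Y_i-x')_i$.

This vector satisfies (no-exact-factors). For pairs from different groups, $e_{ij}\le|x^2-x'^2|^{-1}$. Since $e_m\ge c_x$, condition (no-twins) at level $x$ shows that the limiting proportion of pairs with $|\Gamma_{ij}|>r$ vanishes as $r\uparrow1$. So the vector also satisfies (no-twins).

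By Lemma 2.2, $\hat f_m(t)-\Lambda_m/\phi(x)\to0$ in probability, where $\Lambda_m$ is taken at level $x$. The same holds at $t'$. Theorem 3.1 therefore gives $\mathbb E[R_m(t)R_m(t')]\to0$. By dominated convergence, $\int_0^1R_m\to0$ in $L^2$. Equivalently,
$$m^{-1}\sum_i(S_i-s)_+-\int_0^1e^{-s\hat f_m(t)}dt\to0\quad\text{in }L^2.$$
The first term is convex in $s$, with right derivative $-m^{-1}\#\{i:S_i>s\}$. The second has second derivative bounded by $s^{-2}$. Comparing difference quotients on both sides of $s$ proves the first claim. Under (LLN-dep), Theorem 3.3 gives $\hat f_m(t)\to1$ in probability for $t\ne1/2$, and the second claim follows. ∎

**Proof of Theorem 3.4.** We use two standard bounds. First, for any covariance matrix $M$,
$$d_{TV}(\mathcal N(0,M),\mathcal N(0,I))\le2\|M-I\|_F.\tag{9}$$
This is trivial if $\|M-I\|_F>1/2$. Otherwise the relative entropy is at most $\frac12\|M-I\|_F^2$, and Pinsker's inequality applies.

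Second, consider independent variables with densities $f_i$, and a compact interval $J$ with $\int_Jf_i\le1/2$ for all $i$. The total variation distance $d$ between their point process on $J$ and a Poisson process with intensity $\lambda>0$ satisfies
$$2d^2\le\int_J\frac{(\sum_if_i-\lambda)^2+\sum_if_i^2}{\lambda}.\tag{10}$$
To see this, scan $J$ from left to right and let $F_i(y)=\int_{J\cap(-\infty,y)}f_i$. If the labels are observed, the stochastic intensity is $L(y)=\sum f_i(y)/(1-F_i(y))$, summed over the labels not yet seen. It has mean $\sum_if_i$ and variance $\sum_if_i^2F_i/(1-F_i)\le\sum_if_i^2$.

The unlabelled process has intensity $\bar L$, a conditional expectation of $L$. By the likelihood formula (Daley and Vere-Jones, 2003, Section 7.2), its relative entropy with respect to the Poisson law is $\mathbb E\int_J(\bar L\log(\bar L/\lambda)-\bar L+\lambda)$. This is at most $\mathbb E\int_J(L-\lambda)^2/\lambda$, by Jensen's inequality and $u\log u-u+1\le(u-1)^2$. Pinsker's inequality gives (10).

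*Step 1: replacing a small part of $Y$ by independent noise.* Fix $K\ge2$. Put $J=[x-n/m,x+n/m]$, $\sigma=Kn/m\to0$ and $\theta=\sqrt{1-\sigma^2}$. Write
$$Y=\theta Y'+\sigma Y'',\qquad\widetilde Y=\theta Y'+\sigma Z,$$
where $Y',Y''\sim\mathcal N(0,\Gamma)$ and $Z\sim\mathcal N(0,I)$ are independent. Let
$$S=\{i:|Y_i'-x|\le R\sigma\},\qquad R=1+\sqrt{2\log(Kn)}.$$
Given $Y_i=y\in J$, we have $Y_i'\sim\mathcal N(\theta y,\sigma^2)$, and $|\theta y-x|\le\sigma$ for large $m$. So the expected number of $i\notin S$ with $Y_i\in J$ is at most $ne^{-(R-1)^2/2}=1/K$. The same holds for $\widetilde Y$.

By Lemma 2.1, the submatrix $\Gamma_S$ satisfies
$$\mathbb E\|\Gamma_S-I\|_F^2\le CK^2R^2n^2\Delta_m\to0.$$
Apply (9) conditionally on $Y'$. It shows that the point processes of $Y$ and $\widetilde Y$ on $J$ are within $2/K+o(1)$ in total variation.

*Step 2: Poisson approximation for $\widetilde Y$.* Given $Y'$, the $\widetilde Y_i$ are independent with densities $f_i(y)=\sigma^{-1}\phi((y-\theta Y_i')/\sigma)$, and $\int_Jf_i\le1/K$. We have
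$$\mathbb Ef_i=\phi,\qquad\mathbb Ef_i^2\le\phi/\sigma,\qquad\mathbb E[f_i(y)f_j(y)]=\phi(y)^2\kappa_y(\theta^2\Gamma_{ij})\quad(i\ne j).$$
For $y\in J$ and large $m$,
$$\kappa_y(\theta^2\rho)-1\le C\big(|\rho|+\rho^2e_m(\rho)\big).$$
This is clear for $|\rho|\le1/2$. If $x\ne0$ and $\rho<-1/2$, the left side is bounded. In the remaining cases, use $\kappa_y(\theta^2\rho)\le C(\sigma^{-1}\wedge(1-\rho^2)^{-1/2})\le Ce_m(\rho)$.

With $\lambda=m\phi$, the expectation of the right side of (10) is therefore at most $4/K+Cn(\sqrt{\Delta_m}+\Delta_m)=4/K+o(1)$. Averaging over $Y'$ and combining with Step 1, the distance in the theorem has upper limit at most $2/K+\sqrt{2/K}$. Let $K\to\infty$. ∎

## Appendix B. Proof of Proposition 3.5

Let $m=N^2$ and $G\sim\mathcal N(0,I_3)$. For $z\in\{1,\dots,N\}^2$, put
$$T(z)=z_1G_1+z_2G_2+NG_3,\qquad X_z^0=\frac{T(z)}{\sqrt{|z|^2+N^2}}.$$
The correlations are positive and $\|X_z^0-X_{z'}^0\|_2\asymp|z-z'|/N$. The normalized sum in (no-twins) is therefore $O(\sqrt{1-r})$, and that condition holds. Pass to a subsequence on which $\Lambda_m\leadsto\Lambda$. Then $\mathbb E\Lambda^2<\infty$.

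Consider the pairs $(z,v)$ of integer vectors with $z\in[1,N/4]^2$, $v\in[N/4,3N/8]^2$ and $\gcd(v_1,v_2)=1$. There are at least $cm^2$ such pairs, and the lines $z+\mathbb Rv$ are distinct. For $0<s\le1/6$, let
$$B_{z,v}=\big\{|T(z)|\le s/N,\ \ |T(z+2v)|\le s/N,\ \ G_1^2+G_2^2\ge1\big\}.$$
Since $T$ is affine, on this event $|X^0|\le s/m$ at the three grid points $z$, $z+v$ and $z+2v$.

*Each event has probability at least $cs^2/m^2$.* By Šidák's (1967) inequality, the first two conditions hold together with probability at least the product of their probabilities, hence at least $cs^2/m^2$. The coordinate of $G$ orthogonal to $(z,N)$ and $(z+2v,N)$ is independent of these conditions. If it exceeds $2$, the third condition follows from the first. Indeed, $G_1^2+G_2^2<1$ and $|T(z)|\le N$ would give $|G|<2$.

*The events are disjoint.* When $G_1^2+G_2^2\ge1$, the set $\{y\in[0,N]^2:|T(y)|\le s/N\}$ is convex and has area at most $2\sqrt2\,s<1/2$. It contains no nondegenerate lattice triangle, so its lattice points lie on one line.

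Now let $Z_z$ be independent standard Gaussian variables, independent of $G$, and set
$$X_z=\frac{X_z^0+sZ_z/m}{\sqrt{1+s^2/m^2}}.$$
The correlations decrease and stay positive, so (no-twins) still holds. Also $m^2\lambda_{\min}\to s^2$. By Lemma 2.2, the histogram can be computed with the smooth kernel $k_w$ of Section 5.2 at $w=m^{-1/3}$. The perturbation changes that quantity by $O(m^{-1/3})$ in $L^1$, so the limit $\Lambda$ is unchanged.

Intersect each $B_{z,v}$ with the event that $|Z|\le1$ at its three points, and sum over $(z,v)$. For large $m$,
$$\mathbb P(\xi_m[-2s,2s]\ge3)\ge c_0s^2,$$
where $c_0>0$ is an absolute constant. The event is vaguely closed, so any limit of $\xi_m$ obeys the same bound.

For a Poisson process with random intensity $\Lambda$, this probability is at most $\mathbb E[1\wedge(4s\Lambda)^3]$. This is $o(s^2)$ as $s\to0$, by dominated convergence and $\mathbb E\Lambda^2<\infty$. For a sufficiently small fixed $s$, the conclusion of Theorem 3.1 therefore fails. ∎
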